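# Provable Invariant-Feature Subspace Recovery with Θ(d/d_s) Environment Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization algorithms usually need to know which environment produced each training sample. Wang et al. (2022) proved that ISR-Cov recovers the invariant features from the covariance difference of two environments, and observed that it tolerates missing environment labels. However, the number of labels that this approach requires has been unknown. In this paper, we determine it under the moment conditions behind ISR-Cov and a bound on kurtosis. With $d$ features, of which $d_s\le d/2$ are spurious, labeled data alone require $\Omega(d)$ labels. When samples without environment labels are also available, $\Theta(d/d_s)$ labels are necessary and sufficient to recover the subspace to a small average angle. Thus more spurious features call for fewer labels, and $O(1)$ labels suffice when a constant fraction of the features is spurious. We obtain the full minimax rate, with no logarithmic gap, by a polynomial-time algorithm. For sub-Gaussian data with Gaussian spurious features, a second algorithm turns the same number of labels into an environment classifier whose error is exponentially small in $d_s$.

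## 1 Introduction

A common route to domain generalization is to compare several training environments and discard whatever changes between them (Arjovsky et al., 2019). Theory in this area mostly counts *environments*. In the linear model of Rosenfeld et al. (2021), Invariant Risk Minimization needs more than $d_s$ of them, where $d_s$ is the spurious dimension. The ISR-Cov algorithm of Wang et al. (2022) needs two. It subtracts their class-conditional covariance matrices and keeps the null space of the difference.

Forming this difference takes another resource, *environment labels*, which often come from manual annotation. Wang et al. (2022, Section 5.2.1) withhold up to 90% of these labels on Waterbirds and list label efficiency among the advantages of their approach. Their experiment raises a question: how many environment labels does recovery from the covariance difference need? The subspace has about $dd_s$ parameters, and the unlabeled data may be far from Gaussian and have no clusters. One might expect the answer to grow with both $d$ and $d_s$.

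In this work, we show that the answer is their *ratio*. Let $P$ be the projector onto the spurious subspace, $\delta$ the size of the covariance shift, and $m$ the number of environment labels. Given enough unlabeled data of bounded kurtosis, we prove

$$
\inf_{\hat P}\ \sup\ \mathbb E\|\hat P-P\|_F^2\ \asymp\ \min\left\{d_s,\ \ \frac1{\delta^2}\cdot\frac{dd_s}{m},\ \ \frac1{\delta^2}\sqrt{\frac{dd_s}{m}}\right\}. \tag{1}
$$

Without unlabeled data, no estimator improves on the minimum of the first two terms. The third term is the new phenomenon: unlabeled data replace the parametric rate $dd_s/m$ by its square root. Our first algorithm, ISR-Semi, attains (1). Our second algorithm, ISR-Relabel, recovers the missing labels themselves under sub-Gaussian tails and a margin condition, which high-dimensional Gaussian spurious features satisfy.

We complement the algorithms with lower bounds. The hard instances have exactly the means and covariances of the Gaussian model of Wang et al. (2022), and they all share one unlabeled distribution. Hence neither labeled nor unlabeled data can attain the square-root rate alone.

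## 2 Related Work

**Invariant-Feature Subspace Recovery.** The guarantees of Wang et al. (2022, 2023), and of the concurrent covariance-difference algorithm of Chen et al. (2022), assume infinitely many environment-labeled samples. For fully labeled Gaussian data in a related model, Zhou et al. (2026) obtain the parametric rate $d_s(d-d_s)/m$ under local regularity conditions. Rates of this form are familiar from PCA (Cai et al., 2013). The matrix that we estimate also underlies principal Hessian directions (Li, 1992), so Theorem 1 applies to that method with any bounded response.

**Partial Environment Labels.** With no environment information, invariant features are in general unidentifiable (Lin et al., 2022). Sohoni et al. (2022) and Nam et al. (2022) predict missing group labels from a few known ones, an idea that ISR-Relabel reuses. Sohoni et al. bound the worst-group loss through the error of the group classifier. Their semi-supervised improvement assumes that the labels are compatible with the unlabeled distribution. Theorem 1 needs no such assumption, and holds even when the environment cannot be predicted accurately.

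**Semi-Supervised Learning.** For symmetric Gaussian mixtures with a mean shift, Ţifrea et al. (2023) show that semi-supervised learning cannot beat both the supervised and the unsupervised minimax rates. Azar and Nadler (2024) prove benefits for sparse Gaussian mean shifts. We treat covariance shifts without a parametric model. To our knowledge, the rate $\sqrt{dd_s/m}$ is new.

**Techniques.** Choosing a linear estimator by convex optimization of worst-case bias and variance is classical (Donoho, 1994). Chen et al. (2020) give a semidefinite version for sampled data. Our Lemma 2 is a relative of the row–column decomposition of Pisier (2011), and we prove it directly. Halving the dimension with fresh data in each round is borrowed from Chen et al. (2022).

## 3 Problem Setup

**Notations.** We write $s=d_s$ and $\psi(u)=\min\{u,\sqrt u\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric $M$, the truncation $[M]_s$ keeps the $s$ eigenvalues of largest absolute value. The constants $C,c>0$ are absolute unless stated otherwise.

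**Data Model.** Like ISR-Cov, we use only the class $y=1$ to find the subspace, and all distributions are conditional on this class. The environment $e$ is uniform on $\{\pm1\}$. We observe $x=Az_c+Bz_e\in\mathbb R^d$, where $[A,B]$ is invertible, $z_c\in\mathbb R^{d-s}$ is invariant and $z_e\in\mathbb R^s$ is spurious.

The pooled mean and covariance do not involve environment labels. We treat them as known and standardize so that $\mathbb Ex=0$ and $\mathbb Exx^\top=I$. The two environment means are then opposite, so

$$
\Delta:=\mathbb E[e\,xx^\top]=\tfrac12\big(\operatorname{Cov}(x\mid e=1)-\operatorname{Cov}(x\mid e=-1)\big).
$$

Up to the factor $\frac12$, this is the matrix that ISR-Cov decomposes.

**Assumption 1.** The mean and covariance of $z_c$ do not depend on $e$. In each environment, $z_c$ and $z_e$ are uncorrelated.

**Assumption 2.** $\Delta$ has $s$ eigenvalues of absolute value at least $\delta>0$.

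**Assumption 3.** $\mathbb E\langle u,x\rangle^4\le\kappa\|u\|^4$ for all $u\in\mathbb R^d$.

The first two assumptions are what the correctness proof of ISR-Cov uses. They imply that $\Delta$ and $B$ have the same range, whose projector we call $P$. The pooled covariance of $(z_c,z_e)$ is block diagonal, so the ranges of $A$ and $B$ are orthogonal after standardization. Thus $Px$ is an affine function of $z_e$, and $(I-P)x$ is an injective affine function of $z_c$.

The Gaussian model of Wang et al. (2022), where $z_e\sim\mathcal N(\mu_e,\sigma_e^2I)$, is a special case with

$$
\kappa=6,\qquad \delta=\frac{|\sigma_+^2-\sigma_-^2|}{\sigma_+^2+\sigma_-^2+\frac12\|\mu_+-\mu_-\|^2}.
$$

Exact Gaussianity makes the label question degenerate, because a Gaussian mixture determines its components (Yakowitz and Spragins, 1968). ISR-Cov is applied in practice to neural features, so we assume only moments.

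**Optimal Invariant Predictors.** Let $\vartheta$ be the difference of the two pooled class means, in the standardized coordinates. In the Gaussian model, the optimal invariant predictor has weight vector $(I-P)\vartheta$. Replacing $P$ by $\hat P$ changes it by $(P-\hat P)\vartheta$. Therefore $\|\hat P-P\|_F^2/d$ is its squared error averaged over unit vectors $\vartheta$, and $\|\hat P-P\|^2$ is the worst case.

**Label Complexity.** The learner has a pool $x_1,\dots,x_N$ of independent samples. It sees $e_i$ at $m$ indices drawn independently and uniformly from $[N]$. The indices are independent of the data, so this can be simulated from $N$ samples of which $m$ are labeled. The *label complexity* at accuracy $\epsilon$ is the least $m$ for which $\mathbb E\|\hat P-P\|_F^2\le\epsilon s$ can be guaranteed with an unlimited pool, that is, with the law of $x$ known.

## 4 Subspace Recovery from Few Environment Labels

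We present ISR-Semi, which estimates the subspace, and ISR-Relabel, which fills in the missing labels.

### 4.1 ISR-Semi

For a family $G=(G_1,\dots,G_N)$ of matrices, not necessarily symmetric, define

$$
b(G)=\max_{\|M\|_F=1}\frac1N\sum_i\langle G_i,M\rangle^2,\qquad v(G)=\Big\|\frac1N\sum_iG_i^\top G_i\Big\|.
$$

> **Algorithm 1 (ISR-Semi).**
>
> **Input:** a pool $x_1,\dots,x_N$, the rank $s$, and a label budget $m\ge2d/s$.
>
> Set $U_0=I$, $j_t=\lceil d/2^t\rceil$ and $m_t=\lceil2^{-t/2}m/8\rceil$. Let $L$ be the first $t\ge0$ with $j_t\le4s$. Run steps I–III for $t=0,\dots,L$.
>
> **I.** Put $T_i=U_tx_ix_i^\top U_t$. Among families with $F_i=U_tF_iU_t$, minimize $b(T-F)+(s/m_t)\,v(F)$.
>
> **II.** Draw $m_t$ fresh indices. Let $\hat D_t$ be the average of $e_iF_i$ over them.
>
> **III.** If $t<L$, let $U_{t+1}$ project onto the top $j_{t+1}$ left singular vectors of $\hat D_t$, taken in the range of $U_t$.
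>
> **IV.** Output $\hat\Delta=[(\hat D_L+\hat D_L^\top)/2]_s$ and the projector $\hat P$ onto the $s$ retained eigenvectors.

**I. Denoise the Outer Products.** ISR-Cov averages $e_ix_ix_i^\top$, which has a large variance. We replace each outer product by a surrogate $F_i$. Whatever the hidden labels are, the squared bias of this replacement is at most $b(T-F)$.

**II. Average over Labeled Samples.** The sampling noise, applied to any fixed unit vector, has mean square at most $v(F)/m_t$. Only $s$ directions matter, which explains the weight in step I.

**III. Halve the Dimension.** Extracting $s$ directions at once would require control of the largest singular values of the noise. Discarding half of the directions requires only their mean square. This is why fourth moments suffice and no logarithm appears in the label count.

**IV. Train a Classifier.** As in ISR-Cov, the predictor is fitted to the features $(I-\hat P)x$.

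**Global Convergence Guarantee.** Step I is a semidefinite program of size polynomial in $N$ and $d$, and there are $O(\log(2d/s))$ rounds. Solving each program to additive accuracy $\xi$ adds $O(\xi\log 2d)$ to the bound below.

**Geometric Interpretation.** Let $\mathcal C$ be the second-moment operator of the random matrix $xx^\top$. Since $|e|\le1$, the matrix $\Delta$ lies in the ellipsoid defined by $\mathcal C$, which the pool reveals. The trace of $\mathcal C$ is of order $d^2$, but its Frobenius norm is at most $\kappa d$ (Lemma 1). The ellipsoid therefore has few long axes. A shift in many features makes $\Delta$ long, and forces it to lie close to their span. Mean shifts offer no analogous gain, because their ellipsoid is the unit ball.

**$O(d/d_s)$ Label Complexity.** The proof of the following guarantee is in Appendix A.1.

**Theorem 1 (ISR-Semi).** *Let $(x,e)$ be any random pair with $|e|\le1$ that satisfies Assumption 3, and suppose $\Delta=\mathbb E[e\,xx^\top]$ has rank at most $s$. Put $\omega_N=\mathbb E\max_{i\le N}\|x_i\|^4$. For $m\ge2d/s$,*

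$$
\mathbb E\|\hat\Delta-\Delta\|_F^2\le C\kappa\,\psi\Big(\frac{ds}m\Big)+C\,\frac{\omega_N\log^2(2d)}N .
$$

*Under Assumption 2, we also have $\|\hat P-P\|_F^2\le2\delta^{-2}\|\hat\Delta-\Delta\|_F^2$.*

The second term vanishes as $N\to\infty$, since $\|x\|^4$ is integrable. If every unit projection of $x$ has sub-Gaussian norm at most $K$, then $\omega_N\le CK^4(d+\log N)^2$. For fixed $K,\delta,\epsilon$, it then suffices to take

$$
m=O(d/s),\qquad N=O\big((d^2/s)\log^2 2d\big).
$$

When $s$ is proportional to $d$, this is a constant number of labels in a pool of nearly linear size. The theorem does not use isotropy, and $e$ may be any bounded contrast between several or unequally weighted environments.

### 4.2 ISR-Relabel

A small Frobenius error may still leave a few spurious directions behind. To remove them, we use $\hat\Delta$ to classify environments. For symmetric $M$, let $f_M(x)=\operatorname{sign}(x^\top Mx-\operatorname{tr}M)$, with $\operatorname{sign}0=1$.

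> **Algorithm 2 (ISR-Relabel).**
>
> **I.** Run Algorithm 1 to obtain $\hat\Delta$.
>
> **II.** On $N$ fresh unlabeled samples, compute $\tilde\Delta=\big[\frac1N\sum_if_{\hat\Delta}(x_i)\,x_ix_i^\top\big]_s$.
>
> **III.** Label further samples by $f_{\tilde\Delta}$, and run ISR-Cov on them.

**Recovering the Missing Labels.** The variable $e(x^\top\Delta x-\operatorname{tr}\Delta)$ has mean $\|\Delta\|_F^2$. Let $p_0$ be the probability that it is at most half of this mean. The next result is proved in Appendix A.2.

**Theorem 2 (ISR-Relabel).** *Suppose Assumptions 1 and 2 hold, and every unit projection of $x$ has sub-Gaussian norm at most $K$. There is a constant $C_1=C_1(K,\delta)$ such that, if*

$$
m\ge C_1d/s,\qquad N\ge C_1(d^2/s)\log^2(2d),\qquad p_0\le1/C_1,
$$

*then with probability at least $0.9$ the learned classifier satisfies*

$$
\Pr\big(f_{\tilde\Delta}(x)\ne e\big)\le p_0+\exp(-s).
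$$

*If $z_e$ is Gaussian in each environment, with arbitrary means and covariances, then $p_0\le4\exp(-c\delta^2s)$.*

With Gaussian spurious features and large $s$, step III therefore labels $\exp(\Omega(s))$ samples without a mistake, with high probability. On these samples its output *coincides* with that of fully labeled ISR-Cov. Any other method that needs environment labels on this class can use them too. The invariant features need not be Gaussian.

## 5 Lower Bounds

We now show that ISR-Semi uses its labels optimally. The proof is in Appendix A.3.

**Theorem 3 (Lower Bounds).** *Let $s\le d/2$, $\delta\le1/32$ and $\kappa\ge12$. For every estimator $\hat P$, each of the following holds for some distribution satisfying Assumptions 1–3.*

*(a) Given the law of $x$ and $m$ labeled samples,*
$$\mathbb E\|\hat P-P\|_F^2\ge c\min\{s,\ \delta^{-2}\psi(ds/m)\}.$$

*(b) Given the law of $x$ and $m\le cd/\delta^2$ labeled samples, $\mathbb E\|\hat P-P\|\ge c$.*

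*(c) Given only $N$ samples, all labeled, and with Gaussian environments,*
$$\mathbb E\|\hat P-P\|_F^2\ge c\min\{s,\ \delta^{-2}ds/N\}.$$

Part (b) shows that removing *every* spurious direction with $o(d)$ labels requires further assumptions, such as those of Theorem 2. Part (c) is the standard bound from PCA (Cai et al., 2013), included for comparison.

**Corollary 4 (Label Complexity).** *In the range of Theorem 3, the minimax risk with an unlimited pool is (1), with constants depending only on $\kappa$. For $\epsilon\le c$, the label complexity is*

$$
\Theta\left(\frac{d}{\epsilon\delta^2\,(1+\epsilon\delta^2d_s)}\right),
$$

*whereas labeled data alone require $\Omega(d/(\epsilon\delta^2))$ labels.*

This combines Theorems 1 and 3. For $m<2d/s$, the trivial bound $\|\hat P-P\|_F^2\le2s$ already matches (1).

## 6 Conclusion

In this paper, we determine how many environment labels are needed to recover the invariant-feature subspace from a covariance difference. Under bounded kurtosis, unlabeled data reduce this number from order $d$ to order $d/d_s$, and a polynomial-time algorithm attains the optimal rate. Two questions remain. For sub-Gaussian data, our pool size exceeds the lower bound of Theorem 3(c) by a factor of about $d/d_s$, up to logarithms. Also, our hard instances have uncorrelated but dependent features and sub-exponential tails, so narrower classes, including that of Theorem 2, may need still fewer labels.

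## References

- Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.
- Azar, E. and Nadler, B. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.
- Cai, T. T., Ma, Z., and Wu, Y. Sparse PCA: Optimal rates and adaptive estimation. *Annals of Statistics*, 41, 2013.
- Chen, J. Y., Valiant, G., and Valiant, P. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
- Chen, Y., Rosenfeld, E., Sellke, M., Ma, T., and Risteski, A. Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS*, 2022.
- Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Li, K.-C. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 87, 1992.
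- Lin, Y., Zhu, S., Tan, L., and Cui, P. ZIN: When and how to learn invariance without environment partition? *NeurIPS*, 2022.
- Nam, J., Kim, J., Lee, J., and Shin, J. Spread spurious attribute. *ICLR*, 2022.
- Pajor, A. Metric entropy of the Grassmann manifold. In *Convex Geometric Analysis*, 1998.
- Pisier, G. Real interpolation between row and column spaces. arXiv:1109.1860, 2011.
- Rosenfeld, E., Ravikumar, P., and Risteski, A. The risks of invariant risk minimization. *ICLR*, 2021.
- Sohoni, N., Sanjabi, M., Ballas, N., Grover, A., Nie, S., Firooz, H., and Ré, C. BARACK: Partially supervised group robustness with guarantees. arXiv:2201.00072, 2022.
- Szarek, S. J. Nets of Grassmann manifold and orthogonal group. In *Proceedings of Research Workshop on Banach Space Theory*, 1982.
- Ţifrea, A., Yüce, G., Sanyal, A., and Yang, F. Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*, 2023.
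- Tropp, J. A. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, H., Si, H., Li, B., and Zhao, H. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.
- Wang, H., Balasubramaniam, G., Si, H., Li, B., and Zhao, H. Invariant-feature subspace recovery: A new class of provable domain generalization algorithms. arXiv:2311.00966, 2023.
- Yakowitz, S. J. and Spragins, J. D. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 1968.
- Zhou, Y., Li, B., Hu, H.-M., Wang, H., Zhang, X., and Zhang, R. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

## A Proof

### A.1 Proof of Theorem 1

For a family $G$, define an operator on matrices and an $N\times N$ Gram matrix by

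$$
\mathcal C_G(M)=\frac1N\sum_i\langle G_i,M\rangle G_i,\qquad (\Gamma_G)_{ii'}=\frac1N\langle G_i,G_{i'}\rangle .
$$

They have the same nonzero eigenvalues, so $b(G)=\|\mathcal C_G\|=\|\Gamma_G\|$. Note also that $\sqrt b$ is a norm. The population operator is $\mathcal C(M)=\mathbb E[\langle xx^\top,M\rangle xx^\top]$.

**Lemma 1.** *Let $S_1,S_2\succeq0$ and $\mathcal M(X)=S_1XS_2$. Then $\|\mathcal M\mathcal C\mathcal M\|_F\le\kappa\|S_1^2\|_F\|S_2^2\|_F$.*

*Proof.* Let $x'$ be an independent copy of $x$. For a matrix $S$ with rows $u_a$, Assumption 3 and Minkowski's inequality give

$$
\mathbb E(x^\top Sx')^4\le\kappa\,\mathbb E\Big(\sum_a\langle u_a,x'\rangle^2\Big)^2\le\kappa^2\|S\|_F^4 .
$$

Since $\|\mathcal M\mathcal C\mathcal M\|_F^2=\mathbb E[(x^\top S_1^2x')^2(x^\top S_2^2x')^2]$, the claim follows from Cauchy–Schwarz. ∎

**Lemma 2.** *Let $G$ be a family with $\mathcal C_G\preceq Z\mathcal C$ for a number $Z\ge0$. Let $U$ be a projector of rank $j$, and put $T_i=UG_iU$. For every $\lambda>0$,*

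$$
\min_{F_i=UF_iU}\ b(T-F)+\lambda v(F)\le Z\kappa\,\psi(\lambda j).
$$

*Proof.* Let $u_1,\dots,u_j$ be an orthonormal basis of the range of $U$. For a unit vector $u$ in this range,

$$
\frac1N\sum_i\|T_iu\|^2=\sum_a\langle u_au^\top,\mathcal C_G(u_au^\top)\rangle\le Z\sum_a\mathbb E\langle u_a,x\rangle^2\langle u,x\rangle^2\le Z\kappa j .
$$

Thus $F=T$ gives the bound $Z\kappa\lambda j$.

For the square-root bound, give the families supported on $U$ the inner product $\langle F,F'\rangle=\frac1N\sum_i\langle F_i,F_i'\rangle$. Let $\rho\in\mathbb R^{N\times N}$ and $\sigma=U\sigma U$ range over positive semidefinite matrices of trace one. They act on families by

$$
(\mathcal RF)_i=\sum_{i'}\rho_{ii'}F_{i'},\qquad(\mathcal SF)_i=F_i\sigma .
$$

The operators $\mathcal R$ and $\mathcal S$ are positive semidefinite and commute. Our objective equals

$$
\max_{\rho,\sigma}\ \langle T-F,\mathcal R(T-F)\rangle+\lambda\langle F,\mathcal SF\rangle .
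$$

This expression is convex in $F$ and linear in $(\rho,\sigma)$, which ranges over a compact convex set. By Sion's minimax theorem, it suffices to bound the minimum over $F$ for fixed $\rho,\sigma$.

In a joint eigenbasis of $\mathcal R$ and $\lambda\mathcal S$, the minimization splits into scalar problems. For eigenvalues $p,q\ge0$ and a coordinate $a$ of $T$,

$$
\min_f\ p(a-f)^2+qf^2=\frac{pq}{p+q}\,a^2\le\sqrt{pq}\;a^2,
$$

where $0/0=0$. Writing $H_i=T_i\sigma^{1/4}$, the minimum is therefore at most

$$
\sqrt\lambda\,\langle T,\mathcal R^{1/2}\mathcal S^{1/2}T\rangle=\sqrt\lambda\,\operatorname{tr}(\rho^{1/2}\Gamma_H)\le\sqrt\lambda\,\|\Gamma_H\|_F=\sqrt\lambda\,\|\mathcal C_H\|_F .
$$

Now $H_i=\mathcal M(G_i)$ for $\mathcal M(X)=UX\sigma^{1/4}$, so $0\preceq\mathcal C_H\preceq Z\mathcal M\mathcal C\mathcal M$. The Frobenius norm is monotone on positive semidefinite operators. Lemma 1 gives

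$$
\|\mathcal C_H\|_F\le Z\kappa\|U\|_F\|\sigma^{1/2}\|_F=Z\kappa\sqrt j .\qquad∎
$$

Let $\mathrm{OPT}(U,\lambda)$ denote the minimum in Lemma 2 when $G_i=\phi_i:=x_ix_i^\top$. Put $\beta=\omega_N\log(2d)/N$, which is positive unless $x=0$ almost surely.

**Lemma 3.** *There is a function $Z$ of the pool, with $\mathbb EZ\le C$, such that simultaneously for all $U$ and $\lambda$,*

$$
\mathrm{OPT}(U,\lambda)\le2Z\big(\kappa\,\psi(\lambda\operatorname{rank}U)+\beta\big).
$$

*Proof.* Independent positive semidefinite $n\times n$ matrices $Y_i$ satisfy (Tropp, 2016)

$$
\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2n)\,\mathbb E\max_i\|Y_i\| .
$$

Apply this with $n=d^2$ to $Z=\|(\mathcal C+\beta)^{-1/2}\mathcal C_\phi(\mathcal C+\beta)^{-1/2}\|$. The sum of the expectations has norm at most 1, and the $i$-th summand has norm at most $\|x_i\|^4/(N\beta)$. Hence $\mathbb EZ\le C$, and by definition $\mathcal C_\phi\preceq Z(\mathcal C+\beta)$.

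Split $\phi_i=G_i+G_i'$, where $G_i=\mathcal C(\mathcal C+\beta)^{-1}\phi_i$ and $G_i'=\beta(\mathcal C+\beta)^{-1}\phi_i$. Then

$$
\mathcal C_G\preceq Z\mathcal C^2(\mathcal C+\beta)^{-1}\preceq Z\mathcal C,\qquad \mathcal C_{G'}\preceq Z\beta^2(\mathcal C+\beta)^{-1}\preceq Z\beta .
$$

Take the family $F$ that Lemma 2 gives for $G$, and use $b(U\phi U-F)\le2b(UGU-F)+2b(G')$. ∎

**Error of one round.** Fix $t$. Condition on the pool, on all its hidden labels, and on the earlier rounds. Write $\mathbb E_t$ for this conditional expectation, and put

$$
D_t=U_t\Delta U_t,\qquad W=\hat D_t-D_t,\qquad\lambda_t=\frac s{m_t},\qquad\Delta_N=\frac1N\sum_ie_i\phi_i .
$$

The conditional bias is

$$
\mathbb E_tW=U_t(\Delta_N-\Delta)U_t-\frac1N\sum_ie_i(T_i-F_i).
$$

Since $|e_i|\le1$, Cauchy–Schwarz bounds the squared Frobenius norm of the last term by $b(T-F)$. Thus

$$
\alpha:=\|\mathbb E_tW\|_F^2\le2\|\Delta_N-\Delta\|_F^2+2b(T-F).
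$$

The $m_t$ indices are independent. For every projector $Q$ fixed by the conditioning, it follows that

$$
\mathbb E_t\|WQ\|_F^2\le\alpha+\frac1{m_tN}\sum_i\|F_iQ\|_F^2\le\alpha+\frac{v(F)\operatorname{rank}Q}{m_t}. \tag{2}
$$

Suppose $t<L$, so that $j_t>4s$. The norm of $(U_t-U_{t+1})\hat D_t$ is the $(j_{t+1}+1)$-th singular value of $\hat D_t$. Since $\operatorname{rank}D_t\le s$, Weyl's inequality bounds it by the $(j_{t+1}+1-s)$-th singular value of $W$. This index is at least $j_t/4$, so

$$
\|(U_t-U_{t+1})\hat D_t\|^2\le4\|W\|_F^2/j_t .
$$

Let $Q$ project onto the range of $D_t$. By symmetry of $D_t$, we have $D_t=\hat D_tQ-WQ$ and

$$
\|D_t-D_{t+1}\|_F^2\le2\|(U_t-U_{t+1})D_t\|_F^2\le\frac{16s}{j_t}\|W\|_F^2+4\|WQ\|_F^2 .
$$

Applying (2) to $U_t$ and to $Q$ yields

$$
\mathbb E_t\|D_t-D_{t+1}\|_F^2\le20\big(\alpha+\lambda_tv(F)\big)\le40\big(\mathrm{OPT}(U_t,\lambda_t)+\|\Delta_N-\Delta\|_F^2\big). \tag{3}
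$$

For $t=L$ we have $j_L\le4s$, so (2) bounds $\mathbb E_L\|\hat D_L-D_L\|_F^2$ by the same quantity.

**Summing the rounds.** The definition of $L$ gives $L+1\le2^L\le d/s$. The number of labels used is therefore at most

$$
\frac{m}{8(1-2^{-1/2})}+\frac ds\le m .
$$

Also $j_t\le2d/2^t$, so $\lambda_tj_t\le16\cdot2^{-t/2}ds/m$ and $\sum_t\psi(\lambda_tj_t)\le C\psi(ds/m)$.

The maps $X\mapsto U_tXU_t$ are nested orthogonal projections. Hence

$$
\|\Delta-\hat D_L\|_F^2=\sum_{t<L}\|D_t-D_{t+1}\|_F^2+\|D_L-\hat D_L\|_F^2 .
$$

Take expectations, and use (3), Lemma 3 and $\mathbb E\|\Delta_N-\Delta\|_F^2\le\omega_N/N$. This gives

$$
\mathbb E\|\Delta-\hat D_L\|_F^2\le C\kappa\,\psi(ds/m)+C(L+1)\beta .
$$

Symmetrizing does not increase the distance to $\Delta$, and truncating to rank $s$ at most doubles it. This proves the first claim.

Finally, $\Delta^2\succeq\delta^2P$ and $(I-\hat P)\hat\Delta=0$ imply

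$$
\|\hat P-P\|_F^2=2\|(I-\hat P)P\|_F^2\le2\delta^{-2}\|(I-\hat P)\Delta\|_F^2\le2\delta^{-2}\|\hat\Delta-\Delta\|_F^2 .\qquad∎
$$

### A.2 Proof of Theorem 2

Assumption 3 holds with $\kappa\le CK^4$. We use two standard consequences of sub-Gaussian tails, Bernstein's inequality and a net of the sphere (Vershynin, 2018, Chapters 2 and 4).

(i) For a projector $Q$ of rank at most $n$ and $u>0$, we have $\Pr(\|Qx\|^2>CK^2(n+u))\le\exp(-u)$. In particular, $\omega_N\le CK^4(d+\log N)^2$.

(ii) For a fixed function $f$ with $|f|\le1$ and $N\ge d$, the average of $f(x_i)x_ix_i^\top$ is within $CK^2\sqrt{d/N}$ of its mean in operator norm, with probability at least $0.95$.

Write $\operatorname{err}(M)=\Pr(f_M(x)\ne e)$. Since $\|\Delta\|_F^2\ge\delta^2s$, every symmetric $D$ satisfies

$$
\operatorname{err}(\Delta+D)\le p_0+\Pr\big(|x^\top Dx-\operatorname{tr}D|\ge\delta^2s/2\big). \tag{4}
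$$

**Step I.** Fix $\eta>0$. If $C_1$ is large enough in terms of $K$ and $\eta$, Theorem 1 and Markov's inequality give $\|\hat\Delta-\Delta\|_F^2\le\eta s$ with probability at least $0.95$. Condition on such a $\hat\Delta$.

The matrix $D=\hat\Delta-\Delta$ has rank at most $2s$. Expanding it in eigenvectors and applying Minkowski's inequality gives $\mathbb E(x^\top Dx)^2\le2\kappa s\|D\|_F^2$. By (4) and Chebyshev's inequality,

$$
\operatorname{err}(\hat\Delta)\le p_0+8\kappa\eta/\delta^4 .
$$

**Step II.** For a unit vector $u$, Cauchy–Schwarz gives

$$
\big|\mathbb E[(f_{\hat\Delta}(x)-e)\langle u,x\rangle^2]\big|\le2\sqrt{\kappa\operatorname{err}(\hat\Delta)} .
$$

Truncation at most doubles the operator-norm distance to $\Delta$. By (ii), with conditional probability at least $0.95$,

$$
\|\tilde\Delta-\Delta\|\le\gamma:=4\sqrt{\kappa(p_0+8\kappa\eta/\delta^4)}+CK^2\sqrt{d/N}.
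$$

**Step III.** Now let $D=\tilde\Delta-\Delta$, and let $Q$ project onto its range, which has dimension at most $2s$. By (i), outside an event of probability $\exp(-s)$,

$$
|x^\top Dx-\operatorname{tr}D|\le\gamma(\|Qx\|^2+2s)\le\gamma(CK^2+2)s .
$$

Choose $\eta$ small and then $C_1$ large, so that $\gamma(CK^2+2)<\delta^2/2$. Then (4) proves the first claim.

**Gaussian spurious features.** We have $\mathbb E[xx^\top\mid e]=I+e\Delta$, so $\|\Delta\|\le1$. Given $e$, write $Px=\mu+\Sigma^{1/2}g$ with $g$ standard Gaussian. Here $\Sigma+\mu\mu^\top\preceq2I$. With $Y=\Sigma^{1/2}\Delta\Sigma^{1/2}$,

$$
x^\top\Delta x-\operatorname{tr}\Delta-e\|\Delta\|_F^2=(g^\top Yg-\operatorname{tr}Y)+2\mu^\top\Delta\Sigma^{1/2}g .
$$

We have $\|Y\|\le2$ and $\|Y\|_F\le2\|\Delta\|_F$, and the linear term has variance at most $16\|\Delta\|_F^2$. By Bernstein's inequality in the eigenbasis of $Y$ and the Gaussian tail bound, each of the two terms reaches $\|\Delta\|_F^2/4$ in absolute value with probability at most $2\exp(-c\|\Delta\|_F^2)$. Hence $p_0\le4\exp(-c\delta^2s)$. ∎

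### A.3 Proof of Theorem 3

**A packing.** Let $1\le r\le q$ and $0<\varepsilon\le1$. The rank-$r$ projectors on $\mathbb R^{r+q}$ have covering number between $(c/\varepsilon)^{rq}$ and $(C/\varepsilon)^{rq}$ at Frobenius radius $\varepsilon\sqrt r$ (Szarek, 1982; Pajor, 1998). Apply the pigeonhole principle to a maximal $c_0\varepsilon\sqrt r$-separated set, with $c_0$ a small constant. We obtain a rank-$r$ projector $\Pi_0$ and a set $\mathcal P$ of at least $4^{rq}$ such projectors with

$$
\|\Pi-\Pi_0\|_F\le\varepsilon\sqrt r,\qquad\|\Pi-\Pi'\|_F\ge c_0\varepsilon\sqrt r\qquad(\Pi\ne\Pi'\in\mathcal P). \tag{5}
$$

If data laws indexed by $\mathcal P$ have pairwise KL divergence at most $rq/4$, then Fano's inequality shows that every test errs with probability at least $1/4$ on some member of $\mathcal P$.

**Lemma 4.** *Let $g$ be a standard Gaussian vector and $M$ a symmetric matrix. There is a function $h_M$ with $|h_M|\le7\|M\|_F$, $\mathbb Eh_M(g)=0$ and $\mathbb E[h_M(g)gg^\top]=M$.*

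*Proof.* Consider the polynomials $p=a+\langle Y,gg^\top-I\rangle$ with $Y$ symmetric. They satisfy $\|p\|_{L^2}^2=a^2+2\|Y\|_F^2$. Gaussian hypercontractivity (Janson, 1997) gives $\|p\|_{L^4}\le3\|p\|_{L^2}$, and Hölder's inequality then gives $\|p\|_{L^2}\le9\|p\|_{L^1}$. The functional $p\mapsto\langle Y,M\rangle$ therefore has norm at most $7\|M\|_F$ on this subspace of $L^1$. Extend it by Hahn–Banach, and represent the extension by $h_M\in L^\infty$. ∎

**The pooled distribution.** Let $0<\theta\le\delta$ and $\varepsilon=\theta/\delta$. Choose positive integers $k,r,q$ with

$$
r\le q,\qquad kr\le s,\qquad kq\le d-s,\qquad\theta\sqrt r\le1/32 . \tag{6}
$$

Take independent standard Gaussian vectors $g,w,w',w''$ of dimensions $r+q$, $k$, $s-kr$ and $d-s-kq$, and an independent uniform sign $\zeta$. For a rank-$r$ projector $\Pi$, define the rank-$s$ projector

$$
P_\Pi=(\Pi\otimes I_k)\oplus I_{s-kr}\oplus0 .
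$$

With $\Pi_0$ from (5), set

$$
x=\big(I+\tfrac\zeta2P_{\Pi_0}\big)^{1/2}\,(g\otimes w,\ w',\ w'').
$$

Then $\mathbb Ex=0$ and $\mathbb Exx^\top=I$.

For any matrix $Y$, we have $\mathbb E(g^\top Yw)^4=3\mathbb E\|Yw\|^4\le9\|Y\|_F^4$. Adding independent centered Gaussians keeps the kurtosis at most 9. Averaging over $\zeta$ multiplies this bound by at most $5/4$. So Assumption 3 holds with $\kappa=12$.

**The labels.** Let $S_\zeta=(I+\frac\zeta2\Pi_0)^{1/2}$. For $\Pi\in\mathcal P$, put

$$
M_\zeta=\delta\,S_\zeta^{-1}(\Pi-\Pi_0)S_\zeta^{-1},\qquad h^\Pi=2\delta\zeta+h_{M_\zeta}(g).
$$

We have $\|M_\zeta\|_F\le2\theta\sqrt r$, and hence $|h^\Pi|\le2\delta+14\theta\sqrt r\le\frac12$. Given all the latent variables, draw $e\in\{\pm1\}$ with mean $h^\Pi$.

Then $\mathbb Ee=0$. Also $\mathbb E[ex]=0$, because $(w,w',w'')$ is centered and independent of $(g,\zeta,e)$. The first block of $x$ is $(S_\zeta g)\otimes w$, so the two terms of $h^\Pi$ contribute

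$$
\mathbb E[e\,xx^\top]=\delta P_{\Pi_0}+\Big(\mathbb E[S_\zeta M_\zeta S_\zeta]\otimes I_k\Big)\oplus0\oplus0=\delta P_\Pi .
$$

The two environments thus have mean zero and covariances $I\pm\delta P_\Pi$. Assumptions 1 and 2 hold with $P=P_\Pi$, taking for $A$ and $B$ orthonormal bases of its kernel and range.

The law of $x$ is the same for all $\Pi$. Revealing the latent variables can only increase KL divergence, so one labeled sample contributes at most

$$
\mathbb E\,\frac{(h^\Pi-h^{\Pi'})^2}{1-(h^{\Pi'})^2}\le\frac43\,(28\theta\sqrt r)^2 .
$$

Fano's inequality therefore applies whenever $m\theta^2\le cq$. The hypotheses are separated by

$$
\|P_\Pi-P_{\Pi'}\|_F^2\ge c_0^2\,kr\,\theta^2/\delta^2 . \tag{7}
$$

**Part (a).** For a small constant $c_1\le1$, define $\theta$ by

$$
\theta^2s=c_1\min\{\delta^2s,\ \psi(ds/m)\}.
$$

Take $k=\lceil1024\theta^2s\rceil$, $r=\lfloor s/k\rfloor$ and $q=\lfloor(d-s)/k\rfloor$. Since $\theta\le1/32$, we have $k\le s$. Thus (6) holds, with $kr\ge s/2$ and $kq\ge d/4$.

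The definition of $\psi$ gives $\theta^2s(1+\theta^2s)\le2c_1ds/m$. Consequently $m\theta^2\le Cc_1d/k\le Cc_1q$, and Fano's inequality applies for small $c_1$. By (7), the risk is at least $cs\theta^2/\delta^2$, as claimed.

**Part (b).** Take $\theta=\delta$, $k=r=1$ and $q=d-s$. The differences in (7) have rank two, so their operator norms are at least $c_0/\sqrt2$. Fano's inequality applies for $m\le cd/\delta^2$.

**Part (c).** Use (5) with $r=s$ and $q=d-s$, and let $x\mid e\sim\mathcal N(0,I+e\delta\Pi)$. Given $e$, one sample has KL divergence

$$
\frac{\delta^2}{4(1+e\delta)}\|\Pi-\Pi'\|_F^2\le2\delta^2\varepsilon^2s .
$$

Choose $\varepsilon^2=c\min\{1,\ d/(\delta^2N)\}$ and apply Fano's inequality. ∎

**Remark.** The bound $m=\Omega\big(d/(\delta^2(1+\delta^2s))\big)$ for small constant accuracy persists if the entire law of $z_c$ must be invariant. Take $\theta=\delta$, and $k,r,q$ as in part (a). Let $x=(g\otimes w,\ g'w',\ w'')$, where $g'$ is a further standard Gaussian scalar. Give $e$ the conditional mean $h_{\delta I_{r+1}}(V^\top g,g')$, where the columns of $V$ are an orthonormal basis of the range of $\Pi$. This mean is at most $7\delta\sqrt{2r}<\frac12$ in absolute value. Again $\Delta=\delta P_\Pi$, and now $(I-P_\Pi)x$ is independent of $e$. The rest of the argument is unchanged.
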